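# Optimality of Noise-Contrastive Estimation for Point Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate point process can be trained by asking it to tell observed events from noise events. Mei, Wan and Eisner (2020) introduced such an objective, and their main theorem says that its maximizers are exactly the parameters of the true process. We give a short proof. On each event stream, the model's advantage over the truth is at most the log-likelihood ratio of one explicit auxiliary process. Both directions of the theorem follow, using only $\log z\le z-1$ and the fact that a likelihood has total mass at most one. The proof needs no decomposition over histories, no continuity and no martingale theory. We also state two non-degeneracy conditions that the original theorem leaves implicit, and show that neither can be omitted.

## 1 Introduction

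Maximum likelihood estimation (MLE) has a one-line justification. If $p^*$ is the true density and $p$ is any other, then
$$\mathbb E_{p^*}[\log(p/p^*)]\le \mathbb E_{p^*}[p/p^*]-1\le 0 .$$
This is Gibbs' inequality. It treats the observation as a whole, so it is as easy for an event stream in continuous time as for a coin toss.

The existing justification of **noise-contrastive estimation** (NCE) for point processes is much longer. Mei et al. (2020, Theorem 1) first rewrite the expected objective as an integral over times and histories. They then recognize a cross-entropy in the integrand. Finally, they perturb event times to argue that a discrepancy at one history persists on a set of histories of positive measure.

This paper shows that the one-line argument also serves for NCE, once it is applied to the right process. That process is built from the model, the truth and the noise. Its intensity is chosen so that equality forces the model to agree with the truth both at the events and between them. None of the three steps above is then needed.

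## 2 Preliminaries

### 2.1 Event Streams and Intensities

An **event stream** $x$ on $[0,T)$ is a finite, possibly empty, list of events $(t_1,k_1),\dots,(t_I,k_I)$, with times $0<t_1<\dots<t_I<T$ and types $k_i\in\{1,\dots,K\}$. Its **history** $x_{[0,t)}$ consists of the events strictly before $t$. To integrate over streams, we sum over $I$ and the types, and use Lebesgue measure on the times.

An **intensity** is a measurable function $\lambda_k(t\mid x_{[0,t)})\in[0,\infty)$ of the type, the time and the history. For any function $f$ of these three arguments, we write
$$\sum\nolimits_x f=\sum_{i=1}^I f_{k_i}(t_i\mid x_{[0,t_i)}),\qquad \int_x f=\int_0^T\sum_{k=1}^K f_k(t\mid x_{[0,t)})\,dt .$$
Arithmetic on such functions is pointwise. We are given model intensities $\lambda^\theta$ and a noise intensity $\lambda^{\mathrm q}$.

**Assumption 1 (Integrability).** *For every stream $x$ and every $\theta$, both $\int_x\lambda^\theta$ and $\int_x\lambda^{\mathrm q}$ are finite.*

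This is weaker than the Riemann integrability assumed by Mei et al. (2020).

### 2.2 The Likelihood

An intensity $\lambda$ that is integrable along every stream defines the likelihood
$$p_\lambda(x)=\exp\Big(\sum\nolimits_x\log\lambda-\int_x\lambda\Big).\tag{1}$$
This is the density of producing $x$ when events are drawn one after another, so $\int p_\lambda(x)\,dx\le1$. For completeness, we check this standard fact in Lemma 1 of Appendix A.

We abbreviate $p_{\lambda^\theta}$ to $p_\theta$. The data have a probability density $p^*$, and $\mathbb E$ denotes expectation over $x\sim p^*$. The statement $p_\theta=p^*$ means equality of distributions, that is, equality of the densities almost everywhere.

**Assumption 2 (Existence).** *Some $\theta^*$ satisfies $p_{\theta^*}=p^*$.*

### 2.3 Noise-Contrastive Estimation in Continuous Time

Fix an integer $M\ge1$ and put $\nu=M\lambda^{\mathrm q}$. Mei et al. (2020, equation 6) draw $x\sim p^*$ and then draw $M$ noise streams with intensity $\lambda^{\mathrm q}$. All intensities are evaluated at the *observed* history $x_{[0,t)}$. Each observed event scores $\log\frac{\lambda^\theta}{\lambda^\theta+\nu}$, and each noise event scores $\log\frac{\lambda^{\mathrm q}}{\lambda^\theta+\nu}$. The objective $J_{\mathrm{NC}}(\theta)\in[-\infty,0]$ is the expected total score.

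Given $x$, the noise events form a Poisson process of rate $\nu$. All scores are nonpositive, so we may average over the noise first:
$$J_{\mathrm{NC}}(\theta)=\mathbb E[\ell_\theta(x)],\qquad \ell_\theta(x)=\sum\nolimits_x\log\frac{\lambda^\theta}{\lambda^\theta+\nu}+\int_x\nu\log\frac{\lambda^{\mathrm q}}{\lambda^\theta+\nu}.\tag{2}$$
Where $\nu=0$ there is nothing to discriminate, and both the summand and the integrand are taken to be $0$.

## 3 Reducing Noise-Contrastive Estimation to a Likelihood Comparison

### 3.1 Two Implicit Conditions

The objective cannot detect an error at a place where noise never occurs. Nor can it rank parameters if it equals $-\infty$ at all of them. We exclude these two situations.

**Assumption 3 (Coverage).** *Wherever $\lambda^{\mathrm q}=0$, the value of $\lambda^\theta$ does not depend on $\theta$.*

**Assumption 4 (Finiteness).** *$J_{\mathrm{NC}}$ is not identically $-\infty$.*

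Assumption 3 holds for all positive noise intensities. It also allows the model and the noise to rule out the same impossible events. Assumption 4 is automatic if the true and noise intensities are uniformly bounded, or merely have finite expected integrals (Appendix B.1).

Neither condition is printed in the original theorem, although its authors mention a support condition when reviewing discrete time. The theorem is false if either one is simply deleted (Section 5). Appendix B.2 describes the maximizers without them.

### 3.2 Theoretical Guarantee: Optimality

**Theorem 1 (Optimality).** *Under Assumptions 1–4, $\theta\in\operatorname{argmax}_\theta J_{\mathrm{NC}}(\theta)$ if and only if $p_\theta=p^*$. The "if" direction needs only Assumptions 1 and 2.*

The idea is as follows. Let $\lambda^*$ be the true intensity. Subtracting two copies of (2) gives
$$\ell_\theta(x)-\ell_{\theta^*}(x)=\sum\nolimits_x\log u-\int_x v-\log p^*(x)$$
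for two explicit intensities $u\le v$, which coincide only where $\lambda^\theta=\lambda^*$. The first two terms resemble the log-likelihood (1), except that the smaller intensity is rewarded and the larger one is charged.

Replacing both by their midpoint $\mu$ can only increase the expression, and turns it into $\log(p_\mu/p^*)$. Gibbs' inequality now applies. If nothing was gained by the replacement, then $\lambda^\theta=\lambda^*$ at the events and at almost all times, which is all that (1) depends on. Appendix A gives the complete proof.

## 4 Related Work

NCE is due to Gutmann and Hyvärinen (2010). Ma and Collins (2018, Theorem 3.2) proved optimality of its ranking variant for conditional models on finite sets, using positive noise and a cross-entropy decomposition. The closest work is Mei et al. (2020), to whom the objective and the theorem belong. They carried that decomposition over to continuous time. We know of no later proof of their theorem.

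Their argument can also be completed with general point process theory (Jacod, 1975; Brémaud, 1981). The compensation formula justifies the decomposition, and the uniqueness theorem for a law with a given compensator replaces the perturbation of event times. That route delegates the continuous-time work to two theorems. The present proof neither cites nor reproves them.

Several ingredients are classical. The closing step is Gibbs' inequality, as used for MLE by Wald (1949). Lemma 1 is the textbook construction of a point process (Daley and Vere-Jones, 2003, Chapter 7; Rasmussen, 2018). The objective can be read as a partial likelihood for the labels "real" and "noise" (Cox, 1975; Wong, 1986). In that reading, $u$ is the rate at which the model's classifier would assign the label "real".

Baddeley et al. (2014) use a related logistic objective for spatial processes, and Barthelmé and Chopin (2015) relate NCE to a Poisson likelihood in the limit of many noise samples. Proper scores for hazards and point processes are discussed by Dawid and Musio (2014) and Brehmer et al. (2021). What is new here, as far as we know, is the stream-by-stream comparison with the midpoint intensity, which gives the inequality and its equality case together.

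## 5 Examples

All three examples satisfy the two assumptions printed by Mei et al. (2020).

**Coverage cannot be omitted.** Take $K=2$ and constant intensities $\lambda^\theta=(1,\theta)$ for $\theta\ge0$, with $\theta^*=0$ and $\lambda^{\mathrm q}=(1,0)$. No real or noise event has type 2. Hence $J_{\mathrm{NC}}$ is finite and constant, although the $p_\theta$ are distinct. Here the noise equals the truth, so it is not enough for the noise to cover the support of the data.

**Finiteness cannot be omitted.** Take $K=M=1$. Let $\lambda^*$ equal $1$ until the first event and $1/t_1$ afterwards. Let $\lambda^{\mathrm q}=\lambda^*$ and $\lambda^\theta=\theta\lambda^*$ for $\theta>0$. These processes are distinct and non-explosive, and their intensities are positive and bounded along each stream. However,
$$\mathbb E\int_x\lambda^*\ge\int_0^T e^{-s}\,\frac{T-s}{s}\,ds=\infty .$$
Since $\ell_\theta(x)\le-\log(1+\theta)\int_x\lambda^*$, every $\theta$ has $J_{\mathrm{NC}}(\theta)=-\infty$.

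**A discrepancy at one history need not spread.** Take $K=1$ and $\lambda^*=1$. Let $\lambda$ equal $2$ if the history contains an event at exactly $T/2$, and $1$ otherwise. The two intensities differ at some histories, but only on a null set. So the perturbation lemma of Mei et al. (2020, Lemma 1) requires more than Riemann integrability in $t$. Its proof uses continuity in the past event times. Theorem 1 covers such models without change.

## 6 Conclusion

The optimality of NCE for multivariate point processes follows from Gibbs' inequality for one auxiliary intensity. The argument allows arbitrary measurable dependence on the history. We have not revisited the supplementary consistency and efficiency theorems of Mei et al. (2020), which rest on further assumptions.

# Appendices

## A Optimality Proof Details

*Proof of Theorem 1.* Fix any $\theta$, and any $\theta^*$ with $p_{\theta^*}=p^*$. Write $\lambda=\lambda^\theta$ and $\lambda^*=\lambda^{\theta^*}$, and use $p_{\lambda^*}$ as the version of $p^*$.

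**The auxiliary intensity.** Where $\nu=0$, put $u=v=\lambda^*$. Where $\nu>0$, put
$$r=\frac{\lambda^*+\nu}{\lambda+\nu},\qquad u=r\lambda,\qquad v=\lambda^*-\nu\log r .$$
There $\lambda^*-r\lambda=\nu(r-1)$, so
$$v-u=\nu\,(r-1-\log r)\ge0,\quad\text{with equality only if }\lambda=\lambda^*.\tag{3}$$
Let $\mu=(u+v)/2$. Since $-\nu\log r\le\nu\log(1+\lambda/\nu)\le\lambda$, we have $0\le u\le\mu\le v\le\lambda^*+\lambda$ everywhere. Thus $\mu$ is an intensity that is integrable along every stream, and Lemma 1 below gives $\mathbb E[p_\mu/p^*]\le1$.

**The comparison.** Let $p^*(x)>0$. Then $\lambda^*>0$ at the events of $x$, so the sum in (2) is finite for $\theta^*$. The integral in (2) is finite for every parameter, because its integrand lies between $-\lambda^\theta-\nu\log M$ and $0$. We may therefore subtract, obtaining
$$\begin{aligned}
\ell_\theta(x)-\ell_{\theta^*}(x)&=\sum\nolimits_x\log\frac{u}{\lambda^*}-\int_x(v-\lambda^*)\\
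&\le\sum\nolimits_x\log\frac{\mu}{\lambda^*}-\int_x(\mu-\lambda^*)
\;=\;\log\frac{p_\mu(x)}{p^*(x)}\;\le\;\frac{p_\mu(x)}{p^*(x)}-1 .
\end{aligned}\tag{4}$$

**If.** The right end of (4) is integrable, with mean at most $0$. Adding $\ell_{\theta^*}(x)$ and taking expectations gives $J_{\mathrm{NC}}(\theta)\le J_{\mathrm{NC}}(\theta^*)$. So every $\theta^*$ with $p_{\theta^*}=p^*$ is a maximizer.

**Only if.** Suppose $\theta$ is also a maximizer. The maximum is finite by Assumption 4, so the left end of (4) has mean $0$. Hence, for $p^*$-almost every $x$, all members of (4) are finite and equal. The slack in the first inequality is then
$$\sum\nolimits_x\log\frac{\mu}{u}+\int_x(v-\mu)=0 .$$
The summands and the integrand are nonnegative, and vanish only where $u=v$. By (3) and Assumption 3, $\lambda=\lambda^*$ at every event of $x$, and also for every type at almost every time along $x$. Then (1) gives $p_\theta(x)=p^*(x)$.

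So $p_\theta=p^*$ almost everywhere on $\{p^*>0\}$. This set already carries mass $1$, so by Lemma 1, $p_\theta$ vanishes almost everywhere outside it. ∎

**Lemma 1.** *If $\lambda$ is an intensity with $\int_x\lambda<\infty$ for every stream $x$, then $\int p_\lambda(x)\,dx\le1$.*

*Proof.* Let $h$ be a stream whose last event is at time $s$, with $s=0$ if $h$ is empty. Put $S_h(t)=\exp\big(-\int_s^t\sum_k\lambda_k(\tau\mid h)\,d\tau\big)$. This function is absolutely continuous on $[s,T]$, so
$$S_h(T)+\sum_k\int_s^T\lambda_k(t\mid h)\,S_h(t)\,dt=1 .$$
We can therefore run the following random procedure, starting from the empty stream. At $h$, stop with probability $S_h(T)$, or else append $(t,k)$ with density $\lambda_k(t\mid h)S_h(t)$ and repeat. Multiplying these factors shows that the density of stopping at $x$ is $p_\lambda(x)$. Its integral is the probability of ever stopping. ∎

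## B Details on the Two Conditions

The proof of Theorem 1 does not use this appendix. Assumptions 1 and 2 remain in force.

### B.1 A Sufficient Condition for Finiteness

When $p^*(x)>0$, equation (1) gives
$$\sum\nolimits_x\log\frac{\lambda^*+\nu}{\lambda^*}=\log\frac{p_{\lambda^*+\nu}(x)}{p^*(x)}+\int_x\nu\;\le\;\frac{p_{\lambda^*+\nu}(x)}{p^*(x)}-1+\int_x\nu .$$
Together with Lemma 1 and the bound on the integrand of (2), this yields
$$-J_{\mathrm{NC}}(\theta^*)\le\mathbb E\int_x\big(\lambda^*+(1+\log M)\,\nu\big).$$
So Assumption 4 holds whenever $\mathbb E\int_x(\lambda^*+\lambda^{\mathrm q})<\infty$.

### B.2 What Remains Without Them

**Without coverage.** Under Assumption 4, $\theta$ is a maximizer if and only if, along $p^*$-almost every stream, $\nu\,(\lambda^\theta-\lambda^*)$ vanishes at every event and for every type at almost every time. Necessity is what Appendix A proves before it invokes Assumption 3. Conversely, the condition gives $u=v=\lambda^*$ at those places, so the first line of (4) is $0$.

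**Without finiteness.** Under Assumption 3, the theorem holds for the centered objective $G(\theta)=\mathbb E[\ell_\theta-\ell_{\theta^*}]$. By (4), $G(\theta)$ is well defined in $[-\infty,0]$. If $G(\theta)=0$, the "only if" argument gives $p_\theta=p^*$. If $p_\theta=p^*$, exchanging $\theta$ and $\theta^*$ in (4) gives $G(\theta)\ge0$, so $G(\theta)=0$.
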